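# A ONE-STEP PROOF OF THE INVERSION FORMULA FOR AUGMENTED KKT MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Golub and Greif showed that adding $BWC^T$ to the (1,1) block of a nonsingular KKT matrix, whose off-diagonal blocks are $B$ and $C^T$, changes the inverse only by subtracting $W$ from its (2,2) block. We prove this by one substitution, the classical shift of the Lagrange multiplier. The proof uses no factorization, no update formula and no information about the individual blocks of the inverse. It also shows that the modified matrix is nonsingular, which the original theorem assumes. For nonsingular symmetric KKT matrices with a positive semidefinite (1,1) block, we then derive their convergence theorem for the augmented Uzawa algorithm, with the exact range of step sizes and without a continuity argument.

**1. Introduction.** The optimality conditions of an equality-constrained quadratic program form a linear system with a zero (2,2) block, known as a KKT system. Allowing for nonsymmetry, we write it as

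$$\mathcal K u\equiv\begin{pmatrix}A&B\\ C^T&0\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}=\begin{pmatrix}c\\ d\end{pmatrix}.\tag{1.1}$$

All matrices are real, $A$ is $n\times n$, and $B$ and $C$ are $n\times p$ with $p\ge1$. The block $A$ may be singular even when $\mathcal K$ is not. The augmented Lagrangian technique deals with this by choosing a $p\times p$ matrix $W$ and working with

$$\mathcal K(W):=\begin{pmatrix}A+BWC^T&B\\ C^T&0\end{pmatrix}.\tag{1.2}$$

The main theorem of Golub and Greif's report [6, Theorem 3.1] states that

$$\mathcal K^{-1}(W)=\mathcal K^{-1}-\begin{pmatrix}0&0\\0&W\end{pmatrix}\tag{1.3}$$

if $B$ and $C$ have full column rank, $W\neq0$, and both $\mathcal K$ and $\mathcal K(W)$ are nonsingular. The purpose of this note is to prove (1.3) with as little work as possible, assuming only that $\mathcal K$ is nonsingular. We also give a short proof of the report's other theorem [6, Theorem 3.10], which concerns the Uzawa algorithm.

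The proof of (1.3) in [6] compares the blocks of the two inverses. See [7] for the journal version of that work, and Bradley and Greif [1, Lemma 2] for a recent use of the identity. As I recall, it is also attributed to Fletcher [4]. For symmetric positive definite $A$, $C=B$ and $W=\gamma I$ with $\gamma>0$, its (2,2) block is a relation between Schur complements. That relation is commonly derived from the Sherman-Morrison-Woodbury formula, and Park [10, §5] gives a variational proof.

The idea used here, that a penalty term can be absorbed into the multiplier, belongs to the method of multipliers of Hestenes [9] and Powell [11]. My contribution is only to observe that this shift, applied with an arbitrary right-hand side, is already a complete proof of (1.3). I have not seen the identity proved this way. However, I could not consult the arguments printed in [4, 7], so I cannot certify that the proof is new or compare it with those two.

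Section 2 contains the proof and compares it with three others. Section 3 treats the Uzawa algorithm, and Section 4 concludes.

**2. The inverse of the augmented matrix.**

**2.1. Motivation.** In [6, (3.1)] the term $BWC^Tx$, with $C=B$, is balanced by adding $BWd$ to the right-hand side, so that the solution is unchanged. To read off an inverse, it is better to fix the right-hand side and let the solution move. On the constraint $C^Tx=d$ the new term equals $B(Wd)$, so subtracting $Wd$ from $y$ cancels it.

**2.2. The formula.**

THEOREM 2.1. *If $\mathcal K$ is nonsingular, then for every $p\times p$ matrix $W$ the matrix $\mathcal K(W)$ is nonsingular and (1.3) holds.*

*Proof.* Given any $c$ and $d$, let $(x,y)$ solve (1.1). Since $C^Tx=d$,

$$\mathcal K(W)\begin{pmatrix}x\\ y-Wd\end{pmatrix}=\begin{pmatrix}Ax+By+BW(C^Tx-d)\\ C^Tx\end{pmatrix}=\begin{pmatrix}c\\ d\end{pmatrix}.\tag{2.1}$$

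The vector $(x,\,y-Wd)$ is the right-hand side of (1.3) applied to $(c,d)$. That matrix is therefore a right inverse of the square matrix $\mathcal K(W)$, and hence its inverse. □

Theorem 2.1 contains [6, Theorem 3.1] in full: $A$ is arbitrary, $C$ may differ from $B$, and $W$ may be singular or nonsymmetric. The rank conditions of [6] follow from the nonsingularity of $\mathcal K$, and the proof does not use them. The nonsingularity of $\mathcal K(W)$ is now a conclusion.

**2.3. Comparison with other proofs.** The proof above consists of the single cancellation in (2.1). We list what three other proofs of the general statement require. The last two are routine applications of standard tools, written here in the shortest form I know. Let

$$J=\begin{pmatrix}0\\ I\end{pmatrix},\qquad U=\begin{pmatrix}B\\0\end{pmatrix},\qquad V=\begin{pmatrix}C\\0\end{pmatrix}.$$

- *Comparison of blocks* [6, (3.4)–(3.11)]. One introduces eight unknown blocks for the two inverses, treats the two block columns separately, and applies a uniqueness argument to each. Both inverses must be known to exist beforehand.

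- *Low-rank update.* One writes $\mathcal K(W)=\mathcal K+UWV^T$ and invokes the Sherman-Morrison-Woodbury formula [8],
$$\mathcal K^{-1}(W)=\mathcal K^{-1}-\mathcal K^{-1}UW\,(I+V^T\mathcal K^{-1}UW)^{-1}V^T\mathcal K^{-1},$$
which holds when the matrix in parentheses is nonsingular. One then needs three evaluations: $\mathcal K^{-1}U=J$, $V^T\mathcal K^{-1}=J^T$ and $V^T\mathcal K^{-1}U=0$.

- *Block elimination.* One verifies the factorization $\mathcal K(W)=\begin{pmatrix}I&BW\\0&I\end{pmatrix}\mathcal K$ and inverts the triangular factor, which gives $\mathcal K^{-1}(W)=\mathcal K^{-1}-\mathcal K^{-1}UWJ^T$. One then evaluates $\mathcal K^{-1}U=J$.

Block elimination is the closest of these to our proof, and the saving over it is modest. Its first step is a computation of the same size as (2.1). Two further steps follow, because the row operation alters the right-hand side and its effect must be carried through $\mathcal K^{-1}$. The shift acts on the solution, so neither step arises.

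**3. Convergence.** Throughout this section $C=B$, the matrix $A$ is symmetric positive semidefinite, $\mathcal K$ is nonsingular, and $\gamma>0$. Starting from any $y_0$, the Uzawa algorithm for the augmented system, with step size $\alpha$, is

$$(A+\gamma BB^T)\,x_{k+1}=c+\gamma Bd-By_k,\qquad y_{k+1}=y_k+\alpha\,(B^Tx_{k+1}-d).\tag{3.1}$$

The iteration is well defined. Indeed, if $z^T(A+\gamma BB^T)z=0$, then $Az=0$ and $B^Tz=0$. Thus $(z,0)\in\ker(\mathcal K)$, and $z=0$.

Fortin and Glowinski [5] analyzed (3.1) for positive definite $A$. In [6] the semidefinite case is reached through the Sherman-Morrison-Woodbury formula and a continuity argument. Other treatments of that case appear in Brenner and Scott [2], Park [10, §5], and Farrell, Neilan, Parker and Scott [3]. No novelty is claimed for the conclusions below. The point is that Theorem 2.1 handles singular and nonsingular $A$ together.

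Write the last block column of $\mathcal K^{-1}$ as $\begin{pmatrix}Y\\-N\end{pmatrix}$, where $N$ is $p\times p$. Then

$$AY=BN,\qquad B^TY=I.\tag{3.2}$$

PROPOSITION 3.1. *The matrix $N$ is symmetric positive semidefinite. It is singular if and only if $A$ is singular.*

*Proof.* By (3.2), $Y^TAY=Y^TBN=N$, which gives the first claim.

If $Nv=0$ with $v\ne0$, then $AYv=0$ by (3.2), and $Yv\neq0$ because $B^TYv=v$. Conversely, let $Az=0$ with $z\ne0$, and set $v=B^Tz$. Then $\mathcal K$ maps $(z,0)$ to $(0,v)$, so $z=Yv$ and $Nv=0$. Since $z\neq0$, also $v\neq0$. □

THEOREM 3.2. *Let $C=B$, let $A$ be symmetric positive semidefinite, let $\mathcal K$ be nonsingular, and let $\gamma>0$. Denote the smallest eigenvalue of $N$ by $\nu_{\min}\ge0$. The iteration (3.1) converges to the solution of (1.1) for every $y_0$ if and only if*

$$0<\alpha<2(\gamma+\nu_{\min}).\tag{3.3}$$

*In particular, $0<\alpha<2\gamma$ is sufficient, and it is also necessary when $A$ is singular.*

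*Proof.* Let $(x,y)$ solve (1.1), and put $r_k=B^Tx_{k+1}-d$. Since $(A+\gamma BB^T)x+By=c+\gamma Bd$, the first equation of (3.1) gives

$$\mathcal K(\gamma I)\begin{pmatrix}x_{k+1}-x\\ y_k-y\end{pmatrix}=\begin{pmatrix}0\\ r_k\end{pmatrix}.$$

By Theorem 2.1,

$$x_{k+1}-x=Yr_k,\qquad y_k-y=-(N+\gamma I)\,r_k.\tag{3.4}$$

The matrix $N+\gamma I$ is positive definite by Proposition 3.1. Hence the second equation of (3.1) becomes

$$y_{k+1}-y=\left(I-\alpha\,(N+\gamma I)^{-1}\right)(y_k-y).$$

This iteration matrix is symmetric. Its eigenvalues are $1-\alpha/(\gamma+\nu)$, where $\nu$ runs over the eigenvalues of $N$. Thus $y_k\to y$ for every $y_0$ exactly when they all lie in $(-1,1)$, which is (3.3). In that case (3.4) gives $r_k\to0$ and $x_k\to x$. Finally, $\nu_{\min}=0$ when $A$ is singular, by Proposition 3.1. □

The sufficiency of $0<\alpha<2\gamma$ is [6, Theorem 3.10]. If $A$ is positive definite, (3.2) gives $N=(B^TA^{-1}B)^{-1}$, and (3.3) becomes condition (3.43) of [6].

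**4. Conclusions.** For a fixed right-hand side, augmenting a nonsingular KKT matrix leaves $x$ unchanged and replaces $y$ by $y-Wd$. Checking this takes one line, and it proves both the inversion formula and the nonsingularity of the augmented matrix. In the symmetric case with a positive semidefinite (1,1) block, the formula also yields the iteration matrix of the augmented Uzawa algorithm, and with it the exact range of convergent step sizes.

**References**

[1] S. Bradley and C. Greif. Eigenvalue bounds for saddle-point systems with singular leading blocks. *J. Comput. Appl. Math.*, 424:114996, 2023. arXiv:2205.15430.

[2] S. C. Brenner and L. R. Scott. *The Mathematical Theory of Finite Element Methods.* Third edition, Springer, 2008.

[3] P. E. Farrell, M. Neilan, C. Parker, and L. R. Scott. On the convergence of iterated penalty methods for structure-preserving discretizations of saddle point problems. arXiv:2605.27069, 2026.

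[4] R. Fletcher. An ideal penalty function for constrained optimization. *J. Inst. Math. Appl.*, 15:319–342, 1975.

[5] M. Fortin and R. Glowinski. *Augmented Lagrangian Methods: Applications to the Numerical Solution of Boundary-Value Problems.* North-Holland, 1983.

[6] G. H. Golub and C. Greif. Techniques for solving general KKT systems. Report, SCCM Program, Stanford University, July 10, 2000.

[7] G. H. Golub and C. Greif. On solving block-structured indefinite linear systems. *SIAM J. Sci. Comput.*, 24(6):2076–2092, 2003.

[8] W. W. Hager. Updating the inverse of a matrix. *SIAM Review*, 31(2):221–239, 1989.

[9] M. R. Hestenes. Multiplier and gradient methods. *J. Optim. Theory Appl.*, 4:303–320, 1969.

[10] J. Park. Variational estimates for Schur complements of symmetric saddle point problems. arXiv:2509.11434, 2025.

[11] M. J. D. Powell. A method for nonlinear constraints in minimization problems. In R. Fletcher, ed., *Optimization*, pages 283–298. Academic Press, 1969.
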